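\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thrm}{Theorem}
\newtheorem{lmma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\QSQ}{\mathsf{QSQ}}
\newcommand{\SQ}{\mathsf{SQ}}
\newcommand{\Qstat}{\mathsf{Qstat}}
\newcommand{\Stat}{\mathsf{Stat}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PR}{\mathbb{P}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\title{\Large\textbf{Symmetry Can Create a Quantum Statistical Query Advantage}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
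Parities separate quantum statistical queries ($\QSQ$) from classical ones ($\SQ$), and they need no symmetry to do so. We ask whether a symmetry can be the \emph{cause} of a separation. Our test case is the class of quadratic Boolean functions under the uniform distribution, which is exponentially hard in both models. We prove three results. (i) Invariance under any known transitive group of coordinate permutations makes the class $\QSQ$-learnable in polynomial time at constant tolerance. For cyclic shifts, among other groups, it stays exponentially hard for $\SQ$. (ii) For every completely reducible linear symmetry, an explicit parameter built from the multiplicities and dimensions of irreducible representations decides whether the invariant quadratic functions are efficiently $\QSQ$-learnable. This extends to queries on any fixed number of entangled copies. (iii) For traces of invariant forms of fixed degree in a fixed number of variables over a large binary field, there is an exponential advantage in query complexity exactly when a basis of the invariants is algebraically independent.
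\end{abstract}

\section{Introduction}
Building a known symmetry into a model is a standard way to make learning easier, both classically~\cite{bronstein} and in quantum machine learning~\cite{schatzki}. The provable computational gains have been modest. Kiani \emph{et al.}~\cite{kiani} showed that many invariant classes remain hard for statistical queries, and in several of their bounds the symmetry saves only a factor comparable to the order of the group. On the quantum side, a symmetry that makes a circuit trainable can also make it classically simulable~\cite{cerezo}.

Nguyen, Kieferov\'a and Abbas~\cite{nka} asked whether symmetry can enable a quantum learning advantage. They studied the question by comparing the $\SQ$ model~\cite{kearns} with the $\QSQ$ model~\cite{agy}. For the class of all invariant functions, their classical and quantum lower bounds agree for common groups such as cyclic shifts. Their separating class consists of parities of the degree counts of a graph. But parities are easy for $\QSQ$ with no symmetry at all~\cite{agy}, so examples of this kind ask only that an advantage survive the symmetry. The stronger form of the question is:
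\begin{center}
\emph{Which symmetries turn a problem that is hard for both learners\\ into one that is easy for the quantum learner alone?}
\end{center}

The natural place to look is the class of quadratic Boolean functions. It is learnable from quantum examples~\cite{montanaro,abdy}, yet Arunachalam, Havl\'i\v{c}ek and Schatzki~\cite{ahs} proved that it needs $2^{\Omega(n)}$ quantum statistical queries of inverse-polynomial tolerance. We show that a group of order only $n$ removes this exponential barrier and leaves the classical one standing. We then determine which completely reducible symmetries remove it.

Our work draws on several earlier ideas. The variance method and general minimax characterizations of $\QSQ$ learning are in~\cite{ahs,nietner}, and multi-copy queries are from~\cite{nietner}. Learning a phase state through its derivatives is the method of~\cite{montanaro,abdy}. Those algorithms collect \emph{random} linear equations, which an expectation value averages away. Our contribution is to use the symmetry to obtain a \emph{prescribed} equation. Analyzing a measurement through the fibers of a polynomial map goes back to work on hidden polynomials and interpolation~\cite{ddw,cvdhs}, and our upper bound in higher degree follows that idea. Hierarchies in the number of copies are known for property estimation~\cite{cchl,noller} and for classical queries~\cite{fg}. The parallel question of which symmetries allow speedups in black-box query complexity is studied in~\cite{bendavid}.

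\subsection{Our results}
Throughout, inputs are uniformly distributed and the group is known to the learner.

\medskip\noindent\textbf{Transitive symmetry.}
The first result holds for every transitive group, abelian or not, of odd or even order.

\begin{thrm}[Informal; see Thm.~\ref{thm:transitive}]
Let $G$ permute the $n$ input bits transitively. The $G$-invariant quadratic functions are exactly learnable in polynomial time from $O(n)$ quantum statistical queries of any tolerance $\tau<1/8$. An $\SQ$ learner needs $\tau^2 2^{\Omega(\sqrt\gamma)}$ queries, where $\gamma$ is the number of orbits of $G$ on pairs of bits. For cyclic shifts it needs $\Omega(\tau^22^{n/4})$.
\end{thrm}

\noindent\textbf{General symmetry.}
What decides learnability is whether some irreducible representation occurs more often than its dimension.

\begin{thrm}[Informal; see Thm.~\ref{thm:general}]
Let $G$ act linearly and completely reducibly on $\F_2^n$, and let each query act on a fixed number $k$ of copies. With $\Delta_k$ the explicit parameter in~\eqref{eq:params}, the invariant quadratic functions are learnable in polynomial time at tolerance $\Omega(1/\Delta_k)$. If $\Delta_k>1$, every learner of tolerance $\tau$ needs $\Omega(\tau^2\sqrt{\Delta_k})$ queries.
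\end{thrm}

The transition is abrupt. On a ring of $n=2\cdot3^a$ bits, invariance under all shifts gives a polynomial-time learner. Invariance under even shifts alone leaves a lower bound of $\Omega(\tau^22^{n/6})$.

\medskip\noindent\textbf{Higher degree.}
Over a large field, the obstruction is an algebraic relation among the invariants.

\begin{thrm}[Informal; see Thm.~\ref{thm:degree}]
Fix $r$ and $D$, and let $G\le \mathrm{GL}_r(\F_{2^s})$ have a nonzero invariant form of degree $D$. The traces of these forms are Boolean functions on $n=rs$ bits, and they are exponentially hard for $\SQ$. If a basis of the forms is algebraically independent, $n$ quantum statistical queries of constant tolerance suffice. Otherwise $\Omega(\tau^22^{n/r})$ are necessary.
\end{thrm}

As a consequence, degree two is optimal in the first theorem: shift-invariant cubic functions are exponentially hard for $\QSQ$ for infinitely many $n$.

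\section{Background}
\subsection{Notation}
We write $a_+=\max\{a,0\}$, and $\tr_K$ for the trace from a finite field $K$ to $\F_2$. A \emph{quadratic form} on $V=\F_2^n$ is a Boolean function $f$ of degree at most two with $f(0)=0$. Its \emph{polar form} $B_f(x,y)=f(x+y)+f(x)+f(y)$ is bilinear, and $B_f(x,x)=0$. When a group $G$ acts linearly on $V$, we let $\Q(V)$ be the space of $G$-invariant quadratic forms. A constant term cancels in our algorithm for $\Q(V)$ and costs one further query, so we omit it.

For an irreducible representation $S$ of $G$ over $\F_2$, with dual $S^*$, the ring $K_S=\Hom_G(S,S)$ is a finite field. Put
\[
q_S=|K_S|,\qquad d_S=\dim_{K_S}S,\qquad m_S=m_S(V)=\dim_{K_S}\Hom_G(V,S).
\]
We call $V$ \emph{completely reducible} if it is a direct sum of irreducibles, as is always the case for $|G|$ odd. Then $m_S$ is the multiplicity of $S$. Finally, $\varepsilon_S=1$ if $S\cong S^*$ and $\Q(S)=0$, and $\varepsilon_S=0$ otherwise.

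\subsection{Statistical query models}
\begin{defn}[Statistical oracles]
Let $f:V\to\F_2$ be the target and $\ket{\psi_f}=2^{-n/2}\sum_x\ket{x,f(x)}$. Given $\phi:V\times\F_2\to[-1,1]$, the oracle $\Stat(\tau)$ returns $\E_x\phi(x,f(x))$ to within $\tau$. Given a Hermitian $O$ on $k$ copies with $\|O\|\le1$, the oracle $\Qstat_k(\tau)$ returns $\bra{\psi_f}^{\otimes k}O\ket{\psi_f}^{\otimes k}$ to within $\tau$. The usual $\QSQ$ oracle is $\Qstat=\Qstat_1$.
\end{defn}

An algorithm \emph{learns} $\C$ if it outputs $f$ with probability at least $2/3$, for every $f\in\C$ and all valid answers. Distinct functions of degree at most $D$ differ on at least a $2^{-D}$ fraction of inputs. Our lower bounds for such classes therefore also hold for learners that output any hypothesis of error below $2^{-D-1}$. A learner runs in \emph{polynomial time} if, within that time, it also constructs circuits that measure its observables. Groups are given by polynomially many generators.

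\begin{lmma}[Variance bound, cf.~\cite{ahs,nietner}]\label{lem:var}
Let $|\C|\ge2$. Suppose the exact answer to every allowed query has variance at most $v$ over a uniform $f\in\C$. Then learning $\C$ takes at least $\tau^2/(6v)$ queries.
\end{lmma}
\begin{proof}
Let the oracle return the mean over $\C$ whenever that is valid. Fix the learner's coins, and consider the run in which all $T$ answers are means. By Chebyshev's inequality, all but a fraction $Tv/\tau^2$ of the targets produce this run. Its output is correct for at most half of $\C$. Hence $2/3\le 1/2+Tv/\tau^2$.
\end{proof}

\section{Main Results}
Section~\ref{sec:shift} gives a combinatorial criterion for learning classes that are closed under addition. We apply it to transitive groups in Section~\ref{sec:transitive}, to general linear symmetries in Section~\ref{sec:general}, and to higher degree in Section~\ref{sec:degree}.

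\subsection{Learning linear classes}\label{sec:shift}
A class $\C$ is \emph{linear} if it is an $\F_2$-vector space. The \emph{feature} of an input $x$ is the functional $\Phi(x)\in\C^*$ given by $f\mapsto f(x)$.

A classical query can be written as $\phi_0(x)+(-1)^y\phi_1(x)$ with $|\phi_1|\le1$. The variance of its answer is at most $\E_f(\E_x\phi_1(x)(-1)^{f(x)})^2$, which is at most
\begin{equation}\label{eq:kappa}
\kappa(\C):=\PR_{x,x'}[\Phi(x)=\Phi(x')]=\E_f\big(\E_x(-1)^{f(x)}\big)^2 .
\end{equation}
So an $\SQ$ learner needs $\tau^2/(6\kappa)$ queries. This is the pairwise-independence bound used in~\cite{kiani,nka}.

The quantum learner is governed by a different quantity. Let $\Omega_k=(V\times\F_2)^k$, and for $\omega=(x_j,b_j)_{j\le k}$ put $\Phi(\omega)=\sum_jb_j\Phi(x_j)$. Hadamard gates on the labels turn $\ket{\psi_f}^{\otimes k}$ into
\[
|\Omega_k|^{-1/2}\sum_{\omega}(-1)^{\Phi(\omega)(f)}\ket\omega .
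\]
We work in this basis, and let $p$ be the distribution of $\Phi(\omega)$ for uniform $\omega$.

\begin{defn}[Shifts]
For $0\ne t\in\C^*$, a \emph{$t$-shift} is an involution $\pi$ of a set $A\subseteq\Omega_k$ such that $\Phi(\pi\omega)=\Phi(\omega)+t$ on $A$. Its \emph{density} is $|A|/|\Omega_k|$. The largest possible density is $\nu_k(\C,t)=\sum_y\min\{p(y),p(y+t)\}$. With $\C'$ ranging over the nonzero subspaces of $\C$, set
\[
\nu_k(\C)=\min_{\C'}\ \max_{0\ne t\in\C'^*}\nu_k(\C',t).
\]
\end{defn}

\begin{thrm}[Shift criterion]\label{thm:shift}
A nonzero linear class $\C$ is learnable from $\dim\C$ queries to $\Qstat_k(\tau)$ if $\tau<\nu_k(\C)$. For every $\tau$, learning it takes at least $\tau^2/(12\nu_k(\C))$ such queries.
\end{thrm}
\begin{proof}
Suppose the learner knows that $f\in f_0+\C'$, and let $\pi$ be a $t$-shift for $\C'$. The operator
\begin{equation}\label{eq:obs}
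O=\sum_{\omega\in A}(-1)^{\Phi(\omega)(f_0)+\Phi(\pi\omega)(f_0)}\ket{\pi\omega}\bra\omega
\end{equation}
is Hermitian, has norm at most one, and has expectation $(-1)^{t(f+f_0)}|A|/|\Omega_k|$. If the density exceeds $\tau$, the sign of the answer reveals $t(f+f_0)$ and lowers $\dim\C'$ by one.

For the lower bound, replace $\C$ by the minimizing subspace. Let $\ket y$ be the normalized uniform superposition over $\{\omega:\Phi(\omega)=y\}$. The state is $\sum_y(-1)^{y(f)}\sqrt{p(y)}\ket y$, so any observable $O$ has expectation $\sum_t(-1)^{t(f)}c_t$, where
\[
c_t=\sum_y\sqrt{p(y)p(y+t)}\,\bra{y+t}O\ket y .
\]
Write each product $p(y)p(y+t)$ as a minimum times a maximum. The Cauchy--Schwarz inequality gives
\[
|c_t|^2\le\nu_k(\C,t)\sum_y\big(p(y)+p(y+t)\big)\,|\bra{y+t}O\ket y|^2\qquad(t\neq0).
\]
Rows and columns of $O$ have norm at most one. Hence the variance $\sum_{t\ne0}|c_t|^2$ is at most $2\nu_k(\C)$, and Lemma~\ref{lem:var} applies.
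\end{proof}

An advantage therefore appears when the feature distribution is spread out and, for every subspace of the class, overlaps one of its own translates.

\subsection{Learning under transitive symmetries}\label{sec:transitive}
\begin{thrm}[Transitive groups]\label{thm:transitive}
Let $G$ permute the coordinates of $V=\F_2^n$ transitively, with $\gamma$ orbits on unordered pairs of coordinates.
\begin{enumerate}
\item For every $\tau<1/8$, a deterministic polynomial-time algorithm learns $\Q(V)$ from $\gamma+1\le n$ queries to $\Qstat(\tau)$.
\item Learning $\Q(V)$ takes $\Omega(\tau^2(4/3)^{\sqrt\gamma/4})$ queries to $\Stat(\tau)$. If $G$ is the group of cyclic shifts, it takes $\Omega(\tau^22^{n/4})$.
\end{enumerate}
\end{thrm}
\begin{proof}[Proof sketch]
Let $W$ be an irreducible invariant subspace, and suppose first that $f$ vanishes on $W$. The derivative of $f$ along $W$ at $x$ is the functional $B_f(x,\cdot)|_W$, and this depends equivariantly on $x$. By transitivity there are so few equivariant maps $V\to W^*$ that, with constant probability, the value at one random $x$ determines the map. We can then choose a direction $z(x)\in W$ for which $f(x+z(x))+f(x)$ is a prescribed coefficient of $f$. This is a shift of constant density. A second kind of shift finds $f|_W$ when it is nonzero. Once everything involving $W$ is known, we pass to $V/W$ and repeat. Full proofs are in Appendices~\ref{app:upper} and~\ref{app:transitive}.
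\end{proof}

\begin{remark}[Noise]
Changing an $\eta$ fraction of the labels arbitrarily moves the expectation of~\eqref{eq:obs} by at most $2\eta$ when $k=1$. The learner therefore still recovers $f$ if $\tau+2\eta<1/8$.
\end{remark}

\subsection{Learning under general symmetries}\label{sec:general}
For a linear action of $G$ on $V$, define
\begin{equation}\label{eq:params}
\Lambda_k=\max_S\,q_S^{\,(m_S-kd_S)_+},\qquad
\Delta_k=\max_S\,q_S^{\,(\min\{m_S,\,m_{S^*}\}-\varepsilon_S-kd_S)_+},
\end{equation}
where $S$ ranges over the irreducible representations. Note that $\Delta_k\le\Lambda_k$.

\begin{thrm}[General linear symmetry]\label{thm:general}
Let $G$ act linearly on $V=\F_2^n$, and let $k\ge1$.
\begin{enumerate}
\item If $\tau<2^{-k-2}/\Lambda_k$, then $\Q(V)$ is learnable deterministically in time $\mathrm{poly}(n,k)$ from $\dim\Q(V)$ queries to $\Qstat_k(\tau)$. If $V$ is completely reducible, $\tau<2^{-k-2}/\Delta_k$ suffices.
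\item If $\Delta_k>1$, learning $\Q(V)$ takes at least $\tau^2\sqrt{\Delta_k}/1536$ queries to $\Qstat_k(\tau)$, with arbitrary observables.
\end{enumerate}
\end{thrm}
\begin{proof}[Proof sketch]
The algorithm is the one above. For the lower bound, the features are Gram matrices of $m_S$ random vectors in a space of dimension at most $kd_S$. When there are too many vectors, these matrices have deficient rank. Adding any fixed nonzero matrix then almost always raises the rank, so no shift is dense. See Appendices~\ref{app:upper} and~\ref{app:lower}.
\end{proof}

\paragraph{Discussion.}
For fixed $k$ and completely reducible actions, this is a classification. Polynomially many queries of inverse-polynomial tolerance suffice if and only if $\Delta_k\le\mathrm{poly}(n)$, and in that case polynomial time suffices too. The number of copies enters~\eqref{eq:params} only through the product $kd_S$, so entanglement and symmetry substitute for each other. In particular, $\Lambda_k=1$ for every permutation group with at most $k$ orbits on coordinates (Appendix~\ref{app:transitive}). One more orbit can be too many.

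\begin{corollary}[One extra orbit]\label{cor:orbit}
Let $L\ge3$ be a power of $3$ and $n=(k+1)L$. Let $G$ shift a ring of $n$ bits by multiples of $k+1$. Then $\Q(V)$ needs $\Omega(\tau^22^{L/3})$ queries to $\Qstat_k(\tau)$, but is learnable in polynomial time from $\Qstat_{k+1}(\tau)$ when $\tau<2^{-k-3}$.
\end{corollary}
\begin{proof}
Let $\zeta$ be a primitive $L$-th root of unity. Since $2$ generates the units modulo $L$, the field $S=\F_2(\zeta)$ has degree $2L/3$, and its automorphism $y\mapsto\bar y$ of order two inverts $\zeta$. Thus $S$ is a self-dual irreducible with $d_S=1$, and the invariant norm $y\bar y$ shows that $\varepsilon_S=0$. The space $V$ consists of $k+1$ regular representations, so $m_S=k+1$, $\Delta_k\ge2^{2L/3}$ and $\Lambda_{k+1}=1$.
\end{proof}

\begin{remark}[Orbit sizes]
For $k=1$, this group has index two in the group of all shifts. The two groups have the same orbit sizes on $V$ up to a factor of two, yet one class is exponentially hard and the other is easy. Orbit sizes govern the bounds of~\cite{nka} for the class of \emph{all} invariant functions, but they do not predict the advantage on structured classes.
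\end{remark}

\subsection{Learning invariants of higher degree}\label{sec:degree}
Let $K=\F_q$ with $q=2^s$, and identify $K^r$ with $\F_2^n$, where $n=rs$. For a $K$-space $P$ of homogeneous polynomials of degree $D$ in $r$ variables, let $\C_P=\{\tr_K\circ F:F\in P\}$. These are Boolean functions of degree at most $D$. We are mainly interested in the case where $P$ consists of the invariants of a group $G\le\mathrm{GL}_r(K)$.

\begin{thrm}[Algebraic independence]\label{thm:degree}
Let $q>D\ge1$, and let $F_1,\dots,F_m$ be a basis of $P\neq0$. Learning $\C_P$ takes at least $\tau^2q/(6D)$ queries to $\Stat(\tau)$. Moreover:
\begin{enumerate}
\item If $F_1,\dots,F_m$ are algebraically independent, then $n$ queries to $\Qstat(\tau)$ suffice, for some $\tau>0$ depending only on $r$ and $D$.
\item Otherwise, at least $\tau^2q/(12D^{r+1})$ queries to $\Qstat(\tau)$ are necessary.
\end{enumerate}
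\end{thrm}

For $r,D\ge2$ the monomials of degree $D$ are algebraically dependent, so the class with no symmetry is hard. By contrast, let $\mathrm{SL}_D(K)$ act on $D\times c$ matrices with $c\ge D\geq2$, and let $P$ be spanned by the maximal minors. These are independent for $c\le D+1$ and satisfy the Pl\"ucker relations for $c\ge D+2$. So there is an advantage exactly when $c\le D+1$.

\begin{corollary}[Cubic functions]\label{cor:cubic}
For $n=7\cdot3^a$, learning the shift-invariant Boolean functions of degree at most three takes $\Omega(\tau^22^{n/21})$ queries to $\Qstat(\tau)$.
\end{corollary}
Both statements are proved in Appendix~\ref{app:degree}.

\section{Conclusion and Open Problems}
A symmetry can be the source of an exponential quantum advantage for statistical queries. For quadratic functions, every transitive group removes the quantum lower bound. For completely reducible actions, representation theory says exactly which groups do.

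The results have limits. They assume quantum examples, uniform inputs and a known group. As with parities, the classical lower bounds concern statistical queries, since Gaussian elimination learns these classes from noiseless samples. When the action is not completely reducible, $\Delta_k$ and $\Lambda_k$ can differ, and we do not determine the complexity between them. Theorem~\ref{thm:degree} bounds queries and makes no claim about time, and its upper bound degrades as $r$ grows. An explicit criterion for cubic functions under highly transitive permutation groups is a natural next goal.

\appendix
\section{Extended background on representations and forms}
The facts in this appendix are standard. We prove them in the form in which they are used.

\begin{lmma}\label{lem:onto}
Let $S$ be irreducible, and let $\beta_1,\dots,\beta_\mu\in\Hom_G(U,S)$ be independent over $K_S$. Then $(\beta_1,\dots,\beta_\mu):U\to S^\mu$ is onto.
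\end{lmma}
\begin{proof}
Otherwise, since $S^\mu$ is completely reducible, a nonzero equivariant map $S^\mu\to S$ kills the image. This is a $K_S$-linear relation among the $\beta_i$.
\end{proof}

\begin{lmma}[Invariant forms]\label{lem:forms}
Let $S$ be irreducible and $K=K_S$.
\begin{enumerate}
\item[(a)] Suppose $S$ is nontrivial and $0\ne f_1\in\Q(S)$. Then $B_{f_1}$ is nondegenerate, and $K$ has an automorphism $a\mapsto\bar a$ of order at most two, with fixed field $K_0$, such that the following holds. There is an invariant $K_0$-quadratic form $N:S\to K_0$ with nondegenerate polar form, with $N(\lambda x)=\lambda\bar\lambda N(x)$ for $\lambda\in K$, and with $f_1=\tr_{K_0}N$. Every $f\in\Q(S)$ equals $\tr_{K_0}(aN)$ for a unique $a\in K_0$.
\item[(b)] If $S$ is trivial or $\varepsilon_S=1$, then $S$ has an invariant nondegenerate symmetric $K$-bilinear form.
\end{enumerate}
\end{lmma}
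\begin{proof}
Let $B$ be a nonzero invariant symmetric $\F_2$-bilinear form on $S$. It is nondegenerate by irreducibility, so every invariant bilinear form is $B(ax,y)$ for a unique $a\in K$. The rule $B(x,ay)=B(\bar ax,y)$ defines an automorphism of order at most two. The form $B(ax,y)$ is symmetric exactly when $a\in K_0$.

(a) A nontrivial $S$ has no nonzero invariant linear functional, so an element of $\Q(S)$ is determined by its polar form. In particular we may take $B=B_{f_1}$. For $a\in K_0$, the function $f_a(x)=f_1(\sqrt a\,x)$ has polar form $B(ax,y)$. Hence $a\mapsto f_a$ is an additive bijection from $K_0$ to $\Q(S)$, and $f_a=\tr_{K_0}(aN)$ defines an invariant map $N$. Its polar form satisfies $\tr_{K_0}(a\langle x,y\rangle)=B(ax,y)$, so it is $K_0$-bilinear and nondegenerate. Comparing polar forms gives $f_a(\lambda x)=f_{a\lambda\bar\lambda}(x)$, which is the scaling rule.

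(b) The trivial case is clear. If $S\cong S^*$, there is a nonzero invariant bilinear form. Either it or its sum with its transpose is a nonzero symmetric form $B$. Define $h$ by $\tr_K(a\,h(x,y))=B(ax,y)$. Then $h$ is invariant, nondegenerate and $K$-linear in $x$, and $h(y,x)=\overline{h(x,y)}$. If $K_0\ne K$, the Hermitian form $h$ has $h(x,x)\not\equiv0$, so some $\tr_{K_0}(a\,h(x,x))$ is a nonzero element of $\Q(S)$. This contradicts $\varepsilon_S=1$.
\end{proof}

\begin{lmma}\label{lem:matrix}
Let $M$ be a uniform $R\times\mu$ matrix over $\F_q$, let $c\in\F_q^\mu$, and let $Z\subseteq\F_q^R\setminus\{0\}$. Suppose that $c\ne0$, or that no two vectors of $Z$ are proportional. Then some $z\in Z$ satisfies $M^{\top}z=c$ with probability at least $\frac12\min\{1,|Z|q^{-\mu}\}$.
\end{lmma}
\begin{proof}
Let $X$ count the solutions in $Z$, so that $\E X=|Z|q^{-\mu}$. Any two of the events $M^\top z=c$ are independent or disjoint. Thus $\E X^2\le\E X+(\E X)^2$, and $\PR[X>0]\ge\E X/(1+\E X)$.
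\end{proof}

\section{Deferred Proofs}
\subsection{Proof of Theorem~\ref{thm:general}, part 1}\label{app:upper}
\begin{lmma}[One step]\label{lem:step}
Let $W\subseteq V$ be an irreducible invariant subspace, and put $q=q_W$, $d=d_W$ and $m=m_{W^*}(V)$. Suppose the subspace $\C\subseteq\Q(V)$ contains a function that is not constant on some coset of $W$. Then there are $0\ne t\in\C^*$ and an involution $\pi$ of a set $A\subseteq V^k$ such that
\[
\sum_{j\le k}f(\pi(x)_j)=\sum_{j\le k}f(x_j)+t(f)\quad(f\in\C,\ x\in A),\qquad
\frac{|A|}{|V|^k}\ge\frac14\,q^{-(m-kd)_+}.
\]
If $W$ is a direct summand of $V$, then $m$ may be replaced by $m-\varepsilon_W$.
\end{lmma}
\begin{proof}
Let $K=K_W$. Identify both $W$ and $W^*$ with $K^d$, so that $\xi(w)=\tr_K(\xi^\top w)$. Let $\beta_1,\dots,\beta_\mu$ be a $K$-basis of $\Hom_G(V/W,W^*)$. Then $\mu\le m$, and $\mu=m-1$ if $W$ is a self-dual direct summand.

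For $x\in V^k$, let $M(x)$ be the $kd\times\mu$ matrix whose $i$-th column stacks $\beta_i(x_1),\dots,\beta_i(x_k)$. It depends only on $x$ modulo $W^k$. By Lemma~\ref{lem:onto} it is uniform when $x$ is uniform. For $\beta=\sum_ia_i\beta_i$ and $z\in W^k=K^{kd}$,
\begin{equation}\label{eq:M}
\sum_j\beta(x_j)(z_j)=\tr_K\big(a^\top M(x)^\top z\big).
\end{equation}
Whenever we choose a solution of an equation below, we use a fixed rule that depends only on the equation.

\smallskip\noindent\emph{Case 1: every $f\in\C$ vanishes on $W$.}
Then $\beta_f(x)=B_f(x,\cdot)|_W$ lies in $\Hom_G(V/W,W^*)$, and $f(x+w)=f(x)+\beta_f(x)(w)$. Let $a_f$ be the coordinate vector of $\beta_f$. By hypothesis some $a_f$ is nonzero, so we can choose $c\ne0$ for which $t(f)=\tr_K(a_f^\top c)$ is a nonzero functional.

Let $A$ be the set of $x$ for which $M(x)^\top z=c$ has a solution, and put $\pi(x)=x+z$. This is an involution because $M(x+z)=M(x)$, and~\eqref{eq:M} gives the required identity. Apply Lemma~\ref{lem:matrix} to all $q^{kd}-1\ge q^{kd}/2$ nonzero vectors. The density is at least $\frac14q^{-(\mu-kd)_+}$. This is the only case that can occur when $\varepsilon_W=1$, which proves the last sentence of the lemma.

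\smallskip\noindent\emph{Case 2: $W=\{0,w\}$ is trivial and $t(f):=f(w)$ is nonzero on $\C$.}
The functional $B_f(\cdot,w)$ is invariant and vanishes at $w$. So if $z\in\F_2^k$ has odd weight and $M(x)^\top z=0$, then~\eqref{eq:M} gives
\[
\sum_j\big(f(x_j+z_jw)+f(x_j)\big)=f(w)+\sum_jz_jB_f(x_j,w)=f(w).
\]
Put $\pi(x)_j=x_j+z_jw$ whenever such a $z$ exists. Lemma~\ref{lem:matrix}, applied to the $2^{k-1}$ vectors of odd weight, gives density at least $\frac142^{-(\mu-k)_+}$.

\smallskip\noindent\emph{Case 3: $W$ is nontrivial and some $f_1\in\C$ is nonzero on $W$.}
Apply Lemma~\ref{lem:forms}(a) to $f_1|_W$. Since $B_{f_1}$ is nondegenerate on $W$, we have $W\cong W^*$ and $V=U\oplus W$, where $U$ is the orthogonal complement of $W$ under $B_{f_1}$. Thus $\mu=m-1$. Identify $U$ with $V/W$. Each $f\in\C$ has the form
\[
f(u+w)=f(u)+\beta_f(u)(w)+\tr_{K_0}\big(\alpha_fN(w)\big),
\]
with $\beta_f\in\Hom_G(U,W^*)$, $\alpha_f\in K_0$ and $\alpha_{f_1}=1$. Fix $c\in K_0$ of trace one and put $t(f)=\tr_{K_0}(\alpha_fc)$, so that $t(f_1)=1$. Extend $N$ and its polar form $\langle\cdot,\cdot\rangle$ to $W^k$ by summing over the copies.

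Given $x=u+w\in U^k\oplus W^k$, choose $z\ne0$ with $M(u)^\top z=0$. Then choose $\lambda\in K_0$ with
\begin{equation}\label{eq:lambda}
\lambda\langle w,z\rangle+\lambda^2N(z)=c .
\end{equation}
If both choices are possible, put $\pi(x)=x+\lambda z$. By~\eqref{eq:M} the sum of the cross terms is unchanged, and by~\eqref{eq:lambda} we have $N(w+\lambda z)=N(w)+c$. This is the required identity. Since $\langle z,z\rangle=0$, the point $\pi(x)$ leads to the same $z$ and the same equation~\eqref{eq:lambda}. So $\pi$ is an involution.

Apply Lemma~\ref{lem:matrix} to one vector from each of the at least $q^{kd-1}$ lines. A suitable $z$ exists with probability at least $\frac12q^{-(m-kd)_+}$. Given $u$, the value $\langle w,z\rangle$ is uniform in $K_0$. Equation~\eqref{eq:lambda} is solvable when this value lies in the image of the map $\lambda\mapsto c/\lambda+\lambda N(z)$ on $K_0^\times$. That map is at most two-to-one, so its image has at least $\lceil(|K_0|-1)/2\rceil=|K_0|/2$ elements. The density bound follows.
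\end{proof}

We can now give the learner. It first computes a composition series $0=V_0\subset V_1\subset\dots\subset V_\ell=V$. It maintains a coset $f_0+\C$ containing the target, starting from $\Q(V)$. While $\C\ne0$, it takes the least $i$ such that some member of $\C$ does not factor through $V/V_i$. Then $\C\subseteq\Q(V/V_{i-1})$, and Lemma~\ref{lem:step} applies with $W=V_i/V_{i-1}$.

The learner lifts $\pi$ to $V^k$ through any vector-space splitting $V\cong V_{i-1}\oplus V/V_{i-1}$, and sets all $b_j=1$. Passing to a quotient does not increase any $m_S$. The result is therefore a shift of density at least $2^{-k-2}/\Lambda_k$, and the query~\eqref{eq:obs} lowers $\dim\C$ by one.

If $V$ is completely reducible, we order the summands so that, for each pair $S\not\cong S^*$, all copies of the more frequent one come first, with ties broken arbitrarily. At each such step $m_{W^*}(V/V_{i-1})\le\min\{m_S,m_{S^*}\}$. Self-dual steps use the last sentence of Lemma~\ref{lem:step}. This replaces $\Lambda_k$ by $\Delta_k$.

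It remains to bound the time. A proper nonzero common invariant subspace of given matrices over $\F_2$ can be found, if one exists, in deterministic polynomial time~\cite{ronyai}. This gives the composition series. The spaces $\Q(V)$ and $\Hom_G$, invariant complements, the form $N$ and the vectors $z$ are found by linear algebra. Equation~\eqref{eq:lambda} is also linear over $\F_2$. So $\pi$, membership in $A$ and $f_0$ have polynomial-size reversible circuits. To measure~\eqref{eq:obs}, one tests membership in $A$ and then applies a Hadamard test to the signed permutation. \qed

\subsection{Proof of Theorem~\ref{thm:transitive}}\label{app:transitive}
If $G$ has at most $k$ orbits on coordinates, an equivariant map $V\to S$ is determined by the images of $k$ basis vectors. Hence $m_S\le kd_S$ and $\Lambda_k=1$. For transitive $G$, the space $\Q(V)$ has a basis consisting of $\sum_ix_i$ and the $\gamma$ orbit sums $\sum_{\{i,j\}\in E}x_ix_j$. Every orbit $E$ meets the first coordinate, so $\gamma\le n-1$. Part 1 now follows from Appendix~\ref{app:upper} with $k=1$.

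For part 2, substituting $x'=x+u$ gives $(\E_x(-1)^{f(x)})^2\le\PR_u[B_f(u,\cdot)=0]=2^{-\rank B_f}$. By~\eqref{eq:kappa}, it suffices to find a subspace on which $\E_f2^{-\rank B_f}$ is small.

We may assume $\gamma\ge4$. Let $\ell=\lfloor\sqrt\gamma/2\rfloor$, and let $E_1,\dots,E_\ell$ be the smallest orbits on pairs. Their union $E$ holds at most a fraction $\ell/\gamma$ of all pairs. Independently for each $a$, draw a uniform pair from $E_a$ and order it at random as $(i_a,j_a)$. By transitivity, each $i_a$ and each $j_a$ is uniform. Call $a$ bad if $\{i_a,j_b\}$ or $\{i_b,j_a\}$ lies in $E$ for some $b\ne a$. This has probability at most $2\ell^2/\gamma\le1/2$, so some outcome leaves at least $\ell/2$ good indices. Take $f$ uniform in the span of their orbit sums. On the good indices, the matrix $(B_f(e_{i_a},e_{j_b}))_{a,b}$ is diagonal with independent uniform diagonal entries. Thus $\kappa\le(3/4)^{\ell/2}$.

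For cyclic shifts, let $\ell=\lfloor n/4\rfloor$ and take $f$ uniform in $\Q(V)$. The entries $B_f(e_{-i},e_j)$ with $0\le i<\ell$ and $1\le j\le\ell$ form a uniformly random Hankel matrix $H$. For $u\ne0$ the vector $Hu$ is uniform. Hence $\kappa\le\E\,2^{-\rank H}=\PR_{H,u}[Hu=0]\le2^{1-\ell}$. \qed

\subsection{Proof of Theorem~\ref{thm:general}, part 2}\label{app:lower}
Let $S$ attain $\Delta_k$, and drop the subscript $S$ from $K,q,d,\varepsilon$. Put $m=\min\{m_S,m_{S^*}\}$ and $e=m-\varepsilon-kd\ge1$. By Theorem~\ref{thm:shift}, it suffices to find a nonzero subspace of $\Q(V)$ whose shifts all have density at most $128q^{-e/2}$.

\paragraph{The self-dual case.}
Let $H$ be the form on $S$ given by Lemma~\ref{lem:forms}. By a \emph{form} on a $K$-space we mean an object of the same kind as $H$.
\begin{itemize}
\item In case (a), it is a $K_0$-quadratic form $T$ with $T(\lambda v)=\lambda\bar\lambda T(v)$. Its radical is $\{v:T(v+v')=T(v')\text{ for all }v'\}$, and $v$ is isotropic if $T(v)=0$.
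\item In case (b), it is a symmetric $K$-bilinear form $T$ with its usual radical, and $v$ is isotropic if $T(v,v)=0$.
\end{itemize}
The radical is a $K$-subspace, and the rank is its codimension.

By Lemma~\ref{lem:onto}, a uniform $x\in V$ yields a uniform element of $S^m$, which we view as a $K$-linear map $X:K^m\to S$. The pullback $H\circ X$ is a form on $K^m$ that is quadratic and invariant as a function of $x$. Applying $\F_2$-linear functionals to it gives a nonzero subspace $\C\subseteq\Q(V)$. Its dual $\C^*$ is the $\F_2$-span of these pullbacks. If exactly $j$ of the bits $b_i$ in $\omega$ equal one, then $\Phi(\omega)=H^{\oplus j}\circ X$ for a uniform $X:K^m\to S^j$. This form has rank at most $jd$.

Fix a form $T\ne0$. In each pair of a $T$-shift, select a member with the larger value of $j$. Its partner's feature also has rank at most $jd$. Therefore
\begin{equation}\label{eq:rank}
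\nu_k(\C,T)\le2\max_{0\le j\le k}\PR_X\big[\rank(H^{\oplus j}\circ X+T)\le jd\big].
\end{equation}
Fix $j$. Write $T=T_0\circ Z$, where $Z:K^m\to K^r$ is onto, $r\ge1$, and $T_0$ has zero radical. The distribution of $X$ is invariant under $\mathrm{GL}_m(K)$, so the probability in~\eqref{eq:rank} is the same for every onto $Z$. A uniform $Z$ is onto with probability at least $\prod_{i\ge1}(1-2^{-i})>1/4$. Hence the probability is at most $4\PR[\mathcal E]$, where
\[
\mathcal E=\{\rank(H'\circ Y)\le jd\},\qquad H'=H^{\oplus j}\oplus T_0,
\]
and $Y:K^m\to K^{jd+r}$ is uniform. The form $H'$ has zero radical. Put $u=m-jd\ge e+\varepsilon$. We bound $\PR[\mathcal E]$ in two ways.

First, if $Y$ is onto then the rank is $jd+r$. A union bound over hyperplanes gives
\begin{equation}\label{eq:first}
\PR[\mathcal E]\le 2q^{jd+r-1}q^{-m}=2q^{r-u-1}.
\end{equation}
Second, on $\mathcal E$ the radical of $H'\circ Y$ has at least $q^u/2$ nonzero vectors. Suppose a fixed $v\ne0$ lies in it. Then either $Yv=0$, or $Yv$ is nonzero, isotropic and orthogonal to the image of $Y$. In the latter case, since $H'$ has zero radical, the images of $m-1$ further basis vectors lie in a proper $K$-subspace determined by $Yv$. Let $\theta$ be the fraction of vectors that are isotropic for $H'$. By Markov's inequality,
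\begin{equation}\label{eq:second}
\PR[\mathcal E]\le2q^{m-u}\big(q^{-jd-r}+\theta q^{1-m}\big)=2q^{-r}+2\theta q^{1-u}.
\end{equation}

If $\varepsilon=0$, then $\theta\le2q^{-1/2}$. In case (a) this is the Schwartz--Zippel lemma over $K_0$, and for trivial $S$ it holds because $q=2$. If $\varepsilon=1$, then $u\ge e+1$. Either way $\theta q^{1-u}\le2q^{-e/2}$. Using~\eqref{eq:first} for $r<e/2$ and~\eqref{eq:second} otherwise, we obtain $\PR[\mathcal E]\le6q^{-e/2}$. So $\nu_k(\C,T)\le48q^{-e/2}$.

\paragraph{The case $S\not\cong S^*$.}
Now $V$ maps onto $S^m\oplus(S^*)^m$, because it maps onto each summand and they have no common composition factor. The $K$-valued pairings between the two families of vectors are invariant. They define a subspace $\C$ whose features are the $m\times m$ matrices $X_1^\top X_2$, with $X_1,X_2$ independent uniform $jd\times m$ matrices. The analogue of~\eqref{eq:rank} holds for the same reason.

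Write $T=Z_1^\top Z_2$, where $Z_1,Z_2$ are $r\times m$ matrices of rank $r\ge1$. Making both uniform costs a factor of $16$. This leaves the event $\rank(Y_1^\top Y_2)\le jd$, for independent uniform $(jd+r)\times m$ matrices $Y_1,Y_2$. The event fails if both have rank $jd+r$, so its probability is at most $4q^{r-u-1}$. Also, a fixed nonzero vector lies in the kernel with probability at most $q^{-jd-r}+q^{-m}$. So Markov's inequality gives the bound $2q^{-r}+2q^{-u}$. The smaller of the two bounds is at most $4q^{-e/2}$, and $\nu_k(\C,T)\le128q^{-e/2}$. \qed

\subsection{Proofs of Theorem~\ref{thm:degree} and Corollary~\ref{cor:cubic}}\label{app:degree}
Write $F=(F_1,\dots,F_m)$. Two inputs have the same feature only if $F(x)=F(x')$. So $\kappa(\C_P)\le D/q$ by the Schwartz--Zippel lemma, which proves the classical bound.

\paragraph{Independent forms.}
We bound $\nu_1(\C_P)$ from below and apply Theorem~\ref{thm:shift}, noting that $\dim\C_P\le ms\le n$. Let $\C\ne0$ be a subspace of $\C_P$. A nonzero member equals one on at least a $2^{-D}$ fraction of inputs, so some $t\ne0$ has $p(t)\ge2^{-D-1}/|\C|$. Since $p(0)\ge1/2$, we get $\nu_1(\C,t)\ge2^{-D-1}/|\C|$. This settles every case in which $|\C|$ is bounded in terms of $r$ and $D$. With $J=D^{r^2}$, we may thus assume $|\C|\ge8J$ and $q\ge2rD^r$.

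We use Perron's theorem~\cite{ploski}: over any field, $r+1$ nonconstant polynomials in $r$ variables, of degrees $D_i$, satisfy a nonzero polynomial relation whose degree with weights $D_i$ is at most $\prod_iD_i$.

Extend $F_1,\dots,F_m$ by some of the variables to an independent system $F_1,\dots,F_r$. Then each $x_i$ is a root of a polynomial of degree between $1$ and $D^r$ with coefficients in $K[F_1,\dots,F_r]$. Its leading coefficient is a nonzero polynomial in $x$ of degree at most $D^r$. Call $x$ good if none of these $r$ leading coefficients vanishes at $x$. At least half of all $x$ are good, and $(F_1,\dots,F_r)$ is at most $J$-to-one on them.

The feature $\Phi(x)\in\C^*$ is the image of $(F_1(x),\dots,F_r(x))$ under an $\F_2$-linear surjection. So $p'(y)=\PR[x\text{ is good and }\Phi(x)=y]$ is at most $J/|\C|$, and
\[
\sum_{t\ne0}\sum_y\min\{p'(y),p'(y+t)\}\ \ge\ \frac{|\C|}{J}\sum_{y\ne y'}p'(y)p'(y')\ \ge\ \frac{|\C|}{J}\Big(\frac14-\frac J{|\C|}\Big)\ \ge\ \frac{|\C|}{8J}.
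\]
Since $p\ge p'/2$, some $t\ne0$ has $\nu_1(\C,t)\ge1/(16J)$.

\paragraph{Dependent forms.}
Let $Y$ be the Zariski closure of the image of $F$ over the algebraic closure of $K$. It is a proper irreducible cone. We use two facts from~\cite{heintz}. By B\'ezout's inequality, the closure of the image of a degree-$D$ map in $r$ variables has degree at most $D^r$. Also, an irreducible affine variety is the common zero set of polynomials of degree at most its own degree.

The set $Z=\{t:Y+t=Y\}$ is closed under addition and scaling, so it is a linear subspace. It lies in $Y$ and is therefore proper. It is Galois-stable, so it has a basis in $K^m$. Let
\[
\C=\{\tr_K(a^\top F):a\in K^m,\ a\perp Z\}.
\]
This space is nonzero, because $a^\top F$ is a nonzero function for $a\ne0$ (as $D<q$) and $a$ may be rescaled.

A nonzero functional on $\C$ has the form $a\mapsto\tr_K(a^\top t)$ with $t\in K^m\setminus Z$. If a shift by it pairs $(x,b)$ with $(x',b')$, then $bF(x)+b'F(x')+t\in Z$. So one member, say the first, has $b=1$, and then $F(x)+t\in Y$. In characteristic two, $Y+t\subseteq Y$ would force $t\in Z$. Hence some equation $A$ of $Y$, of degree at most $D^r$, makes $A(F(x)+t)$ a nonzero polynomial in $x$. By the Schwartz--Zippel lemma,
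\[
\nu_1(\C,t)\le2\,\PR[b=1\text{ and }F(x)+t\in Y]\le D^{r+1}/q .
\]
Theorem~\ref{thm:shift} completes the proof of Theorem~\ref{thm:degree}. \qed

\paragraph{Cubic functions.}
Let $L=3^a$ with $a\ge2$, and index the bits by $\mathbb Z_n\cong\mathbb Z_7\times\mathbb Z_L$. Let $S=\F_2(\zeta)$ be as in Corollary~\ref{cor:orbit}. Let $K$ be its subfield of index two, so that $|K|=2^{n/21}$, and let $\xi$ generate $\F_8^\times$. The quantities
\[
y_i=\sum_lx_{i,l}\zeta^l\in S\quad(i\in\mathbb Z_7),\qquad \sigma=\sum_{i,l}x_{i,l}\xi^i\in\F_8
\]
are independent and uniform. For $c\in\F_8$, $\alpha\in S$ and $\delta\in\{1,2,3\}$, consider
\[
F(\sigma,y)=\sum_{i\in\mathbb Z_7}\tr_{\F_8}(c\,\xi^{-i}\sigma)\,\big(\alpha y_i\bar y_{i+\delta}+\bar\alpha\bar y_iy_{i+\delta}\big)\in K .
\]
These functions have degree at most three in $x$, and they are invariant under both factors of $\mathbb Z_n$. Let $\C$ consist of the traces of their $K$-linear combinations.

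The functions $F(1,\cdot)$ span a $K$-space $P$ of quadratic forms in $14$ variables over $K$. The $21$ pairs $\{i,i+\delta\}$ are distinct, and the binary sequences $(\tr_{\F_8}(c\,\xi^{-i}))_i$ form a space of dimension three. So $\dim P=3\cdot3\cdot2=18>14$, and a basis of $P$ is algebraically dependent. By the previous paragraph, $\nu_1(\C_P)\le2^{15}/|K|$.

Finally, $F(0,y)=0$ and $F(\xi^h,y)=F(1,(y_{i+h})_i)$. Thus $\C\cong\C_P$, and the feature distribution of each subspace of $\C$ arises from its counterpart in $\C_P$ by moving one eighth of the mass to $0$. That point already has mass at least $1/2$, so no overlap $\nu_1(\cdot,t)$ increases. Hence $\nu_1(\C)\le2^{15-n/21}$, and Theorem~\ref{thm:shift} proves Corollary~\ref{cor:cubic}. \qed

\end{document}
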